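# Horizon-Free Single-Loop Penalty Methods for Bilevel Reinforcement Learning at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel reinforcement learning (RL), a leader shapes a Markov decision process (MDP) that a follower then solves. Single-loop penalty methods replace the follower's solver by a tracker that takes one policy step per leader step. Their guarantees hide polynomial factors in the horizon $1/(1-\gamma)$ and the inverse temperature $1/\tau$, and are empty for an unregularized follower. We remove both factors. Our method reaches an $\varepsilon$-stationary point of the value-penalized problem in $\mathrm{poly}(|\mathcal S|,|\mathcal A|)\cdot\lambda\varepsilon^{-2}$ iterations, uniformly in $\gamma<1$ and in the temperature, including the nonsmooth case $\tau=0$. The horizon enters only through a logarithm in a one-time initialization. The leader may control both rewards and transitions. No irreducibility, mixing, full-support or uniqueness assumption is needed. The method also extends to followers who play a general-sum Markov game. Its main ingredient is a leader step whose metric matches what one tracker step can absorb.

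## 1 Introduction

Bilevel RL describes incentive design, reward shaping and Stackelberg control. Penalty methods add $\lambda$ times the follower's optimality gap to the leader's loss [2]. The algorithm PBRL-SL [1] proposes to minimize this sum without an inner loop: a tracker takes one policy step per iteration, and its contraction offsets the drift of the best response.

That argument draws all of its curvature from the follower's regularizer. The best response can move at speed $1/(\tau(1-\gamma))$, and the penalty can have curvature of the same order. The guarantee therefore deteriorates when the follower plans far ahead or responds sharply, which is when inner loops are most expensive. Three limitations are listed in [1]: irreducibility, the limit $\tau\to0$, and general-sum followers.

This paper asks whether one policy step per iteration suffices however long the horizon and however sharp the follower. We prove that it does. With $n$ states, $m$ state–action pairs and initial loss gap $\Delta$, our method PBRL-HF stops after
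$$O\big(m^2n^2\,L\Delta\,\varepsilon^{-2}+m^2n\,\Lambda\big)$$
steps (Theorem 1). Here $L$ is affine in $\lambda$ and independent of $\gamma$ and $\tau$, and $\Lambda$ is logarithmic. At $\tau=0$ the objective has kinks and the best response jumps, yet the order $\varepsilon^{-2}$ of smooth optimization is retained. Theorem 2 treats general-sum games. Both results concern finite models with exact gradients.

## 2 Related Works

**Penalty-based bilevel RL.** Shen, Yang and Chen [2] introduced the value and Bellman penalties with a double-loop method. The tracker-and-drift scheme that we follow comes from [1], which sketches an $\tilde O(\lambda\varepsilon^{-2})$ bound for fixed $\gamma$ and $\tau>0$. We use none of its lemmas. The closest result for unregularized followers is due to Zeng et al. [3]. Their single-loop actor–critic needs $\tilde O(\epsilon^{-10})$ samples to reach squared hypergradient norm $\epsilon$. It assumes fixed transitions, ergodicity, a full-support start and a Polyak–Łojasiewicz-type condition. Its oracle and criterion differ from ours, so the exponents are not comparable.

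**Regularized and multi-agent followers.** The methods of [4–6] work at a fixed positive temperature. Zero-sum followers are treated in [2, 7]. We know of no earlier single-loop guarantee for bilevel RL that is subpolynomial in the horizon.

**Nonsmooth optimization.** Our criterion is a form of the near-stationarity used for weakly convex functions [8]. For nonconvex–concave minimax problems, the nested first-order method of [9] takes $\tilde O(\varepsilon^{-3})$ steps. We obtain $\varepsilon^{-2}$ by using a Jacobian and paying a polynomial in $m$.

**Borrowed tools.** Entrywise perturbation bounds that do not depend on mixing or discounting are due to O'Cinneide [10] and Solan [11]. The determinant expansion in Lemma 1 is of the kind used by Attia and Oliu-Barton [12]. Logarithmic barriers and local ellipsoids come from interior-point theory [13]. Barriers have been applied to MDP linear programs [14], policy gradients [15] and constrained bilevel problems [16]. Our contribution is the coupling of leader and tracker in Lemmas 4 and 5, and the theorems that follow from it.

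## 3 Methodology

### 3.1 Preliminaries and Notation

The leader chooses $x$ in a closed convex set $X\subseteq\mathbb R^{d_x}$. The follower's MDP has $n$ states, $A\ge2$ actions, rewards $r_x\in[0,1]$, transitions $P_x$, discount $\gamma\in(0,1)$ and an arbitrary initial law $\rho$. Put $m=nA$. The support of $P_x$ does not depend on $x$. We delete the states that no policy can reach.

A policy $\pi$ has occupancy measure
$$\mu^{x,\pi}(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s,\ a_k=a),$$
with state marginal $d(s)$. Its normalized return is
$$J(x,\pi)=\sum_{s,a}\mu^{x,\pi}(s,a)\big(r_x(s,a)-\tau\log\pi(a|s)\big)=(1-\gamma)V^\pi(\rho).$$
We take $0\le\tau\le1/\log A$, so that $J\in[0,2]$ at every horizon.

Softmax policies are identified with their logits $\theta,y,z\in\mathbb R^m$. Their occupancies are positive. We write $\partial_u$ and $\partial_h$ for derivatives along a logit direction $u$ and a leader direction $h$. Unmarked norms are Euclidean, and $\operatorname{osc}$ means maximum minus minimum. Products, ratios and logarithms of vectors are entrywise.

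### 3.2 Penalty functions: self-contained recap

**Value penalty.** Let $J^*(x)=\max_\pi J(x,\pi)$ and $p(x,\pi)=J^*(x)-J(x,\pi)$. The bilevel problem is to minimize $f(x,\mu^{x,\pi})$ subject to $p(x,\pi)=0$. Its penalized objective is
$$F_\lambda(x,\pi)=f(x,\mu^{x,\pi})+\lambda p(x,\pi).$$

**Stationarity.** Put $\sigma=\varepsilon/L$ and $\xi=\varepsilon^2/L$. Let $L_\mu$ be the smoothness constant of $f$ in $\mu$. We call $(x,\pi)$ *$(\varepsilon,L)$-stationary* if
$$F_\lambda(x',\pi)\ge F_\lambda(x,\pi)-\xi\qquad\text{for all }x'\in X\text{ with }\|x'-x\|\le\sigma,\tag{S1}$$
$$F_\lambda(x,\pi')\ge F_\lambda(x,\pi)-\xi-L_\mu\|\mu^{x,\pi'}-\mu^{x,\pi}\|^2\qquad\text{for all }\pi'.\tag{S2}$$

Condition (S1) implies the usual near-stationarity. To see this, minimize $F_\lambda(\cdot,\pi)+2L\|\cdot-x\|^2$ over the set in (S1). The minimizer lies within $\sigma/\sqrt2$ of $x$. At that point, the restriction of $F_\lambda(\cdot,\pi)$ to $X$ has a Fréchet subgradient of norm at most $3\varepsilon$.

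If the leader's loss is a discounted cost, then $L_\mu=0$. In that case (S2) says that $\pi$ is a global $\xi$-minimizer of $F_\lambda(x,\cdot)$.

**Fact 1** ([17], §6.9)**.** *For fixed $x$, the occupancies are exactly the nonnegative solutions of*
$$\sum_a\mu(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P_x(s|s',a')\mu(s',a').$$
*A positive solution is the occupancy of the policy $\mu(s,a)/d(s)$.*

By the log-sum inequality, $J$ is concave in $\mu$ on this polytope.

### 3.3 Why horizon-free tracking is nontrivial: intuition first

Let a start state offer two actions, which lead to absorbing states with rewards $x$ and $1/2$. For $\tau>0$, the soft Bellman equation gives
$$(J^*)''(1/2)=\frac{\gamma^2}{4\tau(1-\gamma)}.$$
A stepsize based on the smoothness of $F_\lambda$ therefore vanishes as $\tau\to0$ or $\gamma\to1$, even with three states.

Smoothing $J^*$ to accuracy $\varepsilon^2$ does not by itself restore the rate. It leaves curvature of order $\varepsilon^{-2}$, so the standard descent bound becomes $\varepsilon^{-4}$. We therefore slow the leader only in the directions that disturb the tracker. We then have to show that these directions conceal no descent.

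### 3.4 The PBRL-HF algorithm

For an auxiliary weight $\nu>0$, define
$$B(x,\theta)=\sum_{s,a}\log\mu^{x,\theta}(s,a),\qquad g=\frac J\nu+B,\qquad g^*(x)=\max_\theta g(x,\theta),\qquad e=g^*-g.$$
The maximum is attained by Fact 1. The barrier $B$ is internal to the algorithm; the guarantees concern $F_\lambda$ itself.

At $(x,\theta)$, define positive definite matrices $M$ and $M_f$ by
$$\|u\|_M^2=\|u\|^2+\frac\tau\nu\sum_sd(s)\operatorname{Var}_{\pi_s}(u_s),\qquad \|u\|_{M_f}^2=\|u\|_M^2+\frac{L_\mu}{\lambda\nu}\|\partial_u\mu\|^2 .$$
Thus $M$ is a damped Fisher matrix with one block per state, and $M=I$ when $\tau=0$. Write $\|v\|_*=\|v\|_{M^{-1}}$, so that $\|v\|_*\le\|v\|$.

A policy step with gradient $G$ and metric $W$ is
$$\mathrm{Step}(\theta;G,W)=\theta+\log(1+\partial_u\log\mu),\qquad u=\frac{\beta\,W^{-1}G}{\max\{1,\|G\|_{W^{-1}}\}}.$$
To first order this gives the policy $\theta+u$. The correction makes the occupancy move along a straight line.

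**Algorithm 1: PBRL-HF**

**Input:** $x_1\in X$, $\lambda\ge1$, $\varepsilon\in(0,1]$ and $L$. Set
$$\kappa=\frac1{3\sqrt n},\qquad \bar e=\Big(\frac\kappa{24}\Big)^2,\qquad \beta=\frac1{4mn},\qquad \nu=\frac{\xi}{160\,m\lambda},\qquad \alpha=\lambda\nu\beta\bar e.$$

**Init (once):** Start from the uniform policy at $x_1$. For $j=\lceil\log_2(1/\nu)\rceil,\dots,0$, take tracker steps with weight $2^j\nu$ until $\|\nabla_\theta g\|_*^2\le\bar e$. Call the result $z_1$, and set $y_1=z_1$.

**For** $k=1,2,\dots$:

1. *Tracker step.* At $(x_k,z_k)$, set $z_{k+1}=\mathrm{Step}(z_k;\nabla_\theta g,M)$.

2. *Candidate step.* At $(x_k,y_k)$, let $G=\nabla_\theta[g-f/(\lambda\nu)]$. If $\|G\|_{M_f^{-1}}>1/4$, set $y_{k+1}=\mathrm{Step}(y_k;G,M_f)$. Otherwise set $y_{k+1}=y_k$.

3. *Leader step.* Let $\phi(x)=f(x,\mu^{x,y_{k+1}})-\lambda J(x,y_{k+1})$. At $(x_k,z_{k+1})$, define
$$q=\nabla\phi+\lambda\nabla_xJ,\qquad Ch=\partial_h\nabla_\theta J,\qquad |h|^2=\Big(\frac{\lambda\kappa}2\|Ch\|_*\Big)^2+\Big(\frac\varepsilon4\|h\|\Big)^2.$$
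Let $h_k$ minimize $\langle q,h\rangle$ subject to $x_k+h\in X$ and $|h|\le\alpha$. If $\langle q,h_k\rangle\le-\alpha$, set $x_{k+1}=x_k+h_k$. Otherwise set $x_{k+1}=x_k$.

4. If neither the candidate nor the leader moved, **return** $(x_k,y_k)$.

The policy gradient $\nabla_\theta J$ is the occupancy times the advantage, so $C$ involves only first derivatives of $r_x$ and $P_x$. The vector $\nabla_\theta B$ is the policy gradient for the bonus reward $1/\mu$. When $X=\mathbb R^{d_x}$, finding $h_k$ takes one linear solve.

### 3.5 Assumptions

**Assumption 3.1 (Model).** *For some $b\ge1$, each $r_x(s,a)$ and each finite $\log P_x(s'|s,a)$ is $C^2$ near $X$. On $X$, their gradients have norm at most $b$ and their Hessians have norm at most $b^2$.*

**Assumption 3.2 (Loss).** *The loss $f$ is bounded below. For every policy, $x\mapsto f(x,\mu^{x,\pi})$ has an $L_f$-Lipschitz gradient. For every $x$, the map $f(x,\cdot)$ has an $L_\mu$-Lipschitz gradient on the occupancy polytope.*

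Set $\Omega=2nb$ and $\ell=25n^2b^2$. If the transitions do not depend on $x$, one may instead take $\Omega=0$ and $\ell=2b^2$.

These constants do not conceal the horizon. A Stackelberg Markov game with a tabular softmax leader satisfies Assumption 3.1 with $b=2$, however small its transition probabilities are. By Lemma 1, a normalized discounted cost with the same bounds as $r_x$ has $L_f\le\ell$.

### 3.6 Main results

Our Lyapunov function is
$$\mathcal L(x,y)=f(x,\mu^{x,y})+\lambda\nu\,e(x,y).$$

**Lemma 1 (Derivative bounds without the horizon).** *For unit vectors $u$ and $h$,*
$$\|\partial_u\log\mu\|_\infty\le\sqrt{2n},\qquad \|\partial_h\log\mu\|_\infty\le\Omega,\qquad |\partial_hJ|\le3nb,$$
$$|\partial_h^2J|\le\ell,\qquad \|\partial_h^2\nabla_\theta J\|\le\sqrt n\,\ell.$$

*Proof.* Put $k_s(a,s')=\pi(a|s)P_x(s'|s,a)$. Any family of distributions $k=(k_s)_s$ defines a state transition matrix $P^k$ and an occupancy $\mu^k$. The determinant $Z(k)=\det(I-\gamma P^k)$ is positive and affine in each $k_s$.

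By Cramer's rule, $Z(k)d^k(s)$ is the same determinant with row $s$ replaced by $(1-\gamma)\rho^\top$. It does not involve $k_s$. Hence $Z(k)\mu^k(s,a)$ is also affine in each member of the family.

Expand both functions over the deterministic families $\chi=((a_s,s'_s))_s$ in the support. This gives $\mu^{x,\theta}=\mathbb E[\mu^\chi]$, where
$$\Pr(\chi)\propto Z(\chi)\exp U_\chi,\qquad U_\chi=\sum_s\big(\theta_{s,a_s}+\log P_x(s'_s|s,a_s)\big).$$
Neither $Z(\chi)$ nor $\mu^\chi$ depends on $(x,\theta)$. A derivative of $\log\mu(s,a)$ is therefore a difference of two averages of the corresponding derivative of $U$. The first two bounds follow from
$$\operatorname{osc}\partial_uU\le\sum_s\operatorname{osc}u_s\le\sqrt{2n},\qquad \operatorname{osc}\partial_hU\le2nb.$$

Next, $J=\mathbb E Y$ with $Y_\chi=\langle\mu^\chi,r_x\rangle+\tau\sum_sd^\chi(s)\mathcal H(\pi_s)\in[0,2]$, where $\mathcal H$ is entropy. The derivative of a joint cumulant is the sum of the terms obtained by differentiating one argument and the term obtained by appending the derivative of $U$. With dots for $\partial_h$,
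$$\dot J=\mathbb E\dot Y+\operatorname{cum}(Y,\dot U),$$
$$\ddot J=\mathbb E\ddot Y+2\operatorname{cum}(\dot Y,\dot U)+\operatorname{cum}(Y,\ddot U)+\operatorname{cum}(Y,\dot U,\dot U).$$

A cumulant of order 2, 3 or 4 is at most half the product of the oscillations of its arguments, in absolute value. Indeed, central moments are at most a quarter of that product, and $\frac14+\frac3{16}<\frac12$. Thus $|\dot J|\le3nb$ and
$$|\ddot J|\le b^2(1+4n+2n+4n^2)\le11n^2b^2.$$

Now apply $\partial_u$ to $\ddot J$. Appending $\partial_uU$ contributes at most $11n^2b^2\sqrt{2n}$. The only argument that depends on $\theta$ is $Y$. Since $|\partial_u\mathcal H(\pi_s)|\le(\operatorname{osc}u_s)\log A$, we have $|\partial_uY|\le\sqrt{2n}$. The terms with $\partial_uY$ therefore contribute at most $6n^2b^2\sqrt{2n}$, and $17\sqrt2<25$.

For fixed transitions $\dot U=\ddot U=0$, which gives the smaller constants. □

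**Lemma 2 (Exact expansion).** *Fix $(x,\theta)$ with occupancy $\mu$. Let $\mu'$ be another positive occupancy at $x$, and put $t=\mu'/\mu-1$ and $R=\|t\|_M$. Then $\partial_t\mu=\mu'-\mu$, and*
$$J(\mu')-J(\mu)=\langle\nabla_\theta J,t\rangle-\nu E(t),\qquad g(\mu')-g(\mu)=\langle\nabla_\theta g,t\rangle-D(t),\tag{1}$$
*where*
$$E(t)=\frac\tau\nu\sum_sd'(s)\,\mathrm{KL}(\pi'_s\|\pi_s),\qquad D(t)=E(t)+\sum_i\big(t_i-\log(1+t_i)\big).$$
*Moreover:*

- *(a) $D(t)\ge R^2/(2+2R)$. If $\|t\|_\infty\le\frac12$, then $E(t)\le R^2-\|t\|^2$ and $D(t)\le R^2$.*
- *(b) $p(x,\theta)\le2\nu\,(e(x,\theta)+m\log2)$.*
- *(c) If $e(x,\theta)\le10^{-3}$ and $\mu'$ maximizes $g$, then $R\le2\sqrt{e(x,\theta)}$.*

*Proof.* By Fact 1, the logits $\theta+\log(1+ct)$ have occupancy $\mu(1+ct)$ for $c\in[0,1]$. Differentiating at $c=0$ gives $\partial_t\mu$ and the linear terms in (1). The remainders are the Bregman divergences of negative conditional entropy and of $-\sum_i\log\mu_i$.

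(a) We have $d'(s)\mathrm{KL}(\pi'_s\|\pi_s)=d(s)\operatorname{Ent}_{\pi_s}(1+t_s)$, where $\operatorname{Ent}T=\mathbb E[T\log T]-\mathbb ET\log\mathbb ET$. Taylor expansion around $\mathbb ET$ gives
$$\frac{\operatorname{Var}T}{2\max T}\le\operatorname{Ent}T\le\frac{\operatorname{Var}T}{2\min T}.$$
Also $t_i-\log(1+t_i)\ge t_i^2/(2+2|t_i|)$, and the left side is at most $t_i^2$ when $|t_i|\le\frac12$. Sum these bounds and use $\|t\|_\infty\le R$.

(b) Move halfway from $\mu$ to an occupancy that maximizes $J$. By concavity $J$ rises by at least $p/2$, while $B$ falls by at most $m\log2$.

(c) Apply (1) with the maximizer as base point, where the gradient vanishes. Let $\tilde t=\mu/\mu'-1$, and let $\tilde R$ be its norm at that point. Then $\tilde R^2/(2+2\tilde R)\le e$. Hence $\tilde R\le0.05$ and $\tilde R\le\sqrt{2.1e}$.

The scalar map $\tilde t\mapsto t=(1+\tilde t)^{-1}-1$ fixes zero and is $0.95^{-2}$-Lipschitz on this range. Further, $\mu\le1.05\mu'$ and $d(s)\operatorname{Var}_{\pi_s}(u_s)=\min_c\sum_a\mu(s,a)(u_{sa}-c)^2$. Therefore $R\le\sqrt{1.05}\cdot0.95^{-2}\tilde R\le2\sqrt e$. □

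**Lemma 3 (Policy steps).** *Fix $x$.*

- *(a) Let $\delta=\|\nabla_\theta g\|_*$. A tracker step lowers $e$ by at least $\frac\beta2\min\{\delta,\delta^2\}$. If $\delta\le\frac14$, then $e\le\delta^2$. In particular, the decrease is at least $\frac\beta2\min\{e,\frac1{16}\}$.*
- *(b) Every $\theta$ satisfies $p\ge\kappa\|\nabla_\theta J\|_*-\nu/9$. If $e\le\bar e$, then $p\le2m\nu$ and $\kappa\|\nabla_\theta J\|_*\le3m\nu$.*
- *(c) If the candidate moves, $\mathcal L$ falls by at least $\alpha$. Otherwise (S2) holds.*

*Proof.* Let $\|u\|_M\le\kappa$ and $t=\partial_u\log\mu$. Lemma 1 gives $\|t\|_\infty\le\sqrt{2n}\|u\|<\frac12$. The vector $\mu(1+t)=\mu+\partial_u\mu$ is positive and solves the linear equations of Fact 1. It is therefore the occupancy of $\theta+\log(1+t)$.

In each state, $t_s-u_s$ is constant across actions. So $t$ and $u$ have the same statewise variances and the same inner product with every logit gradient. Lemma 2(a) gives
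$$E(t)\le\|u\|_M^2,\qquad D(t)\le2mn\|u\|_M^2.\tag{2}$$
We also use the inequality
$$\delta R-\frac{R^2}{2+2R}\le\delta^2\qquad(0\le\delta\le\tfrac14,\ R\ge0).\tag{3}$$
Its left side is nonpositive for $R\ge1$, and at most $\delta R-R^2/4$ for $R\le1$.

(a) The step has length $\zeta=\|u\|_M=\beta\min\{1,\delta\}\le\kappa$. By (1) and (2), it gains at least $\zeta\delta-2mn\zeta^2\ge\zeta\delta/2$. The bound $e\le\delta^2$ follows from (1), Lemma 2(a) and (3).

(b) Choose $u$ with $\|u\|_M=\kappa$ and $\langle\nabla_\theta J,u\rangle=\kappa\|\nabla_\theta J\|_*$, and apply (1) and (2). The remaining claims follow from Lemma 2(b).

(c) At fixed $x$, $\mathcal L$ is a constant minus $\lambda\nu\,[g-f/(\lambda\nu)]$. The curvature of $f$ adds at most $L_\mu\|\partial_u\mu\|^2/(2\lambda\nu)$ to the remainder $D(t)$. The total remainder is at most $2mn\|u\|_{M_f}^2$. As in (a), a move lowers $\mathcal L$ by at least $\lambda\nu\beta/32\ge\alpha$.

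Suppose instead that $\|G\|_{M_f^{-1}}\le\frac14$. For any occupancy $\mu'$, put
$$\Gamma=\lambda\big(J(\mu')-J(\mu)\big)-\langle\nabla_\mu f,\mu'-\mu\rangle,\qquad Q=\frac{L_\mu}{\lambda\nu}\|\mu'-\mu\|^2.$$
Let $t=(\mu'/\mu-1)/2$, which describes the midpoint of $\mu$ and $\mu'$. Then $\|t\|_{M_f}\le\|t\|_M+\sqrt Q/2$. Concavity, (1) and (3) give
$$\frac{\Gamma}{2\lambda\nu}-m\log2\ \le\ \langle G,t\rangle-D(t)\ \le\ \frac1{16}+\frac{\sqrt Q}8\ \le\ \frac5{64}+\frac Q4 .$$
So $\Gamma\le2m\lambda\nu+\frac12L_\mu\|\mu'-\mu\|^2$. Smoothness of $f$ gives
$$F_\lambda(x,\pi')-F_\lambda(x,\pi)\ge-\Gamma-\tfrac12L_\mu\|\mu'-\mu\|^2.$$
Since $2m\lambda\nu\le\xi$, (S2) follows. □

**Lemma 4 (Drift under moving rewards and transitions).** *Let $e(x,z)\le\bar e$ and $x+h\in X$. With $C$ and the norms evaluated at $(x,z)$, put*
$$\mathrm{dr}(h)=\frac\kappa{8\nu}\|Ch\|_*+\frac{\ell}{48\nu}\|h\|^2+3m\Omega\|h\|.$$
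*If $\mathrm{dr}(h)<\bar e$, then $e(x+h,z)\le e(x,z)+\mathrm{dr}(h)$.*

*Proof.* Write $x'=x+h$ and $\omega=\Omega\|h\|$, so that $\omega\le0.1$. First suppose that $e(x',z)\le2\bar e$.

Let $z'$ maximize $g(x',\cdot)$. Let $t$ and $t'$ be the relative occupancy changes from $z$ to $z'$, at $x$ and at $x'$ respectively. Let $E$ and $E'$ be the corresponding entropy terms of Lemma 2. Put $v=\nabla_\theta J(x,z)/\nu$ and $v'=\nabla_\theta J(x',z)/\nu$. By (1),
$$e(x',z)=\langle v',t'\rangle-E'+\sum_i\log(1+t'_i),\qquad e(x,z)\ge\langle v,t\rangle-E+\sum_i\log(1+t_i).\tag{4}$$

By Lemma 1, moving from $x$ to $x'$ changes each occupancy entry of a fixed policy by a factor in $[\exp(-\omega),\exp(\omega)]$. Together with Lemma 2(a, c), this gives
$$E'\le8\bar e,\qquad \|t'\|_M\le\exp(\omega/2)\sqrt{8\bar e}\le\kappa/8.$$
It also gives $1+t_{sa}=c_s(1+t'_{sa})$ with $|\log c_s|\le2\omega$. We now compare the three terms in (4).

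- Each block $v_s$ sums to zero, so $\langle v,t\rangle=\sum_sc_s\langle v_s,t'_s\rangle$. Since $M$ is block diagonal, Lemma 3(b) yields
$$|\langle v,t-t'\rangle|\le(\exp(2\omega)-1)\cdot\frac{3m}\kappa\cdot\frac\kappa8\le0.9\,m\omega.$$
- The KL factors in $E$ and $E'$ coincide, so $E-E'\le(\exp(\omega)-1)E'\le0.1\,m\omega$.
- The two sums of logarithms differ by at most $2m\omega$.

Subtracting in (4) gives
$$e(x',z)-e(x,z)\le\frac\kappa8\|v'-v\|_*+3m\omega.$$
By Lemma 1, $\nu\|v'-v\|_*\le\|Ch\|_*+\frac12\sqrt n\,\ell\|h\|^2$. So the right side is at most $\mathrm{dr}(h)$.

It remains to remove the supposition. By Lemma 1, $g$ is Lipschitz in $x$ uniformly in $\theta$, so $c\mapsto e(x+ch,z)$ is continuous. If it equalled $2\bar e$ at some $c\in[0,1]$, the bound just proved would give $2\bar e\le\bar e+\mathrm{dr}(ch)<2\bar e$. □

**Lemma 5 (Leader step: descent or certificate).** *Let $\phi$ be any function with an $L_\phi$-Lipschitz gradient, and let $L\ge2L_\phi+3\lambda\ell$. Perform the leader step at a pair $(x,z)$ with $e(x,z)\le\bar e$.*

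- *(a) If the leader moves, then $e(\cdot,z)$ rises by at most $\beta\bar e/3$, and $\phi+\lambda\nu g^*$ falls by at least $0.6\alpha$. For each fixed $\theta$, the term $\lambda\nu B(\cdot,\theta)$ changes by at most $\alpha/40$.*
- *(b) If the leader does not move, then $(\phi+\lambda J^*)(x')\ge(\phi+\lambda J^*)(x)-\xi$ for all $x'\in X$ with $\|x'-x\|\le\sigma$.*

*Proof.* Since $L\ge\Omega$ and $\varepsilon\le1$, we have $\Omega\sigma\le1$. Also $\alpha\le m\lambda\nu=\xi/160$.

(a) The constraint $|h|\le\alpha$ gives $\|h\|\le4\alpha/\varepsilon$, and hence
$$\frac{\lambda\kappa}8\|Ch\|_*\le\frac\alpha4,\qquad L\|h\|^2\le\frac\alpha{10},\qquad m\lambda\nu\Omega\|h\|\le\frac\alpha{40}.$$
By Lemma 1, the last inequality proves the claim about $B$. Together the three give $\lambda\nu\,\mathrm{dr}(h)\le\alpha/3$, that is, $\mathrm{dr}(h)\le\beta\bar e/3$. Lemma 4 then proves the claim about $e$.

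Now write
$$\phi+\lambda\nu g^*=[\phi+\lambda J(\cdot,z)]+\lambda\nu B(\cdot,z)+\lambda\nu e(\cdot,z).$$
The bracket has gradient $q$ at $x$ and is $(L/2)$-smooth. The total change is therefore at most
$$-\alpha+\frac\alpha{40}+\frac\alpha{40}+\frac\alpha3\le-0.6\alpha.$$

(b) Let $h=x'-x$. Shrinking $h$ into the ellipsoid keeps it feasible, because $X$ is convex. Since the leader did not move,
$$\langle q,h\rangle\ge-\max\{\alpha,|h|\}\ge-\alpha-\frac{\lambda\kappa}2\|Ch\|_*-\frac\xi4.\tag{5}$$

Because $\Omega\sigma\le1$, the dual norm at $(x',z)$ is at least half the dual norm at $(x,z)$. Apply Lemma 3(b) at $x'$, expand the gradient using Lemma 1, and apply Lemma 3(b) at $x$:
$$\begin{aligned}p(x',z)&\ge\frac\kappa2\|\nabla_\theta J(x',z)\|_*-\frac\nu9\\&\ge\frac\kappa2\|Ch\|_*-\frac{3m\nu}2-\frac{\ell\sigma^2}{12}-\frac\nu9.\end{aligned}\tag{6}$$

We have $J^*=J(\cdot,z)+p(\cdot,z)$ and $p(x,z)\le2m\nu$. When (5) is added to $\lambda$ times (6), the terms in $\|Ch\|_*$ cancel. The change in $\phi+\lambda J^*$ is therefore at least
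$$-\alpha-\frac\xi4-\Big(\frac{L_\phi+\lambda\ell}2+\frac{\lambda\ell}{12}\Big)\sigma^2-4m\lambda\nu\ \ge\ -\xi\Big(\frac1{160}+\frac14+\frac14+\frac1{40}\Big)\ \ge\ -\xi.\qquad\square$$

Let $\mu_0$ be the smallest occupancy entry of the uniform policy at $x_1$, and put
$$\Lambda=\log\frac1{\nu\mu_0}.$$
Let $p_{\min}$ be the smallest positive entry of $\rho$ and $P_{x_1}$. Following a shortest path to each state shows that $\mu_0\ge(1-\gamma)(\gamma p_{\min}/A)^n$. So $\Lambda$ is logarithmic in the horizon and in $1/p_{\min}$.

**Theorem 1 (Horizon-free single-loop convergence).** *Let Assumptions 3.1–3.2 hold. Let $L\ge2L_f+5\lambda\ell$ and $\Delta=\sup_\pi f(x_1,\mu^{x_1,\pi})-\inf f$. For every $\gamma\in(0,1)$ and every $\tau\in[0,1/\log A]$, Algorithm 1 returns an $(\varepsilon,L)$-stationary pair after*
$$O\Big(m^2n^2\,\frac{L\Delta}{\varepsilon^2}+m^2n\,\Lambda\Big)$$
*steps, including initialization. The implied constant is absolute. At every iteration,*
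$$p(x_k,y_k)\le\frac{2\Delta+\xi}\lambda,\qquad p(x_k,z_k)\le\frac\xi\lambda.$$

*Proof.* **Initialization.** The first stage starts with gap $e\le2+m\log(1/\mu_0)$, because its weight is at least 1, $J\in[0,2]$ and $B\le0$. Every stage ends with $e\le\bar e$, by Lemma 3(a). Halving a weight $\nu'$ adds $J/\nu'$ to $g$. So each later stage starts with gap at most $\bar e+p/\nu'\le\bar e+2m$.

Within a stage, each step gains at least $\frac\beta2\max\{\bar e,\min\{e,\frac1{16}\}\}$. A stage with initial gap $e_0$ therefore takes $O((e_0+\log(1/\bar e))/\beta)$ steps. The total over all stages is $O(m^2n\Lambda)$.

**Tracking.** If $e(x_k,z_k)\le\bar e$, then Lemmas 3(a) and 5(a) give
$$e(x_{k+1},z_{k+1})\le(1-\beta/2)\bar e+\beta\bar e/3\le\bar e.$$
Here Lemma 5 applies with $L_\phi=L_f+\lambda\ell$. By induction the bound holds at every iteration.

**Descent.** A candidate move lowers $\mathcal L$ by at least $\alpha$, by Lemma 3(c). For fixed $y$ we have $\mathcal L=\phi+\lambda\nu g^*-\lambda\nu B(\cdot,y)$. So a leader move lowers $\mathcal L$ by at least $0.6\alpha-\alpha/40\ge\alpha/2$.

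Initially $\mathcal L-\inf f\le\Delta+\lambda\nu\bar e$, and always $\mathcal L\ge\inf f$. The loop therefore has at most $1+2\Delta/\alpha+2/\beta$ iterations, where $1/\alpha=O(m^2n^2L/\varepsilon^2)$.

**Output.** At termination, Lemma 5(b) gives (S1) and Lemma 3(c) gives (S2). Monotonicity of $\mathcal L$ gives $\lambda\nu e(x_k,y_k)\le\Delta+\lambda\nu\bar e$. Both bounds on $p$ now follow from Lemma 2(b). □

**Remark 3.1 (What cannot be improved).** Take $X=\mathbb R^{d_x}$, $\tau=0$, zero rewards and a loss that depends only on $x$. Then (S1) implies $\|\nabla f\|\le2\varepsilon$. Finding such a point requires $\Omega(L_f\Delta\varepsilon^{-2})$ gradient queries in high dimension [18].

A logarithm of the horizon is also necessary for any method that starts from the uniform policy and changes logits by $O(1)$ per step. Let one action stay in place with reward 1, and let the other exit to an absorbing state with reward 0. At $\tau=0$, a return of $1/2$ requires odds of at least $1/(1-\gamma)$ in favor of staying.

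**General-sum variant.** Consider $N$ followers on $n$ states, each with $A$ actions. Their rewards and the transitions depend on the joint action and satisfy the conditions of Section 3.1 and Assumption 3.1. Let $w=(x,y_1,\dots,y_N)$ collect the leader's variable and all logits. Let $J_j$ be the normalized return of player $j$, including its own entropy bonus. The Nikaido–Isoda gap
$$\mathrm{Gap}(w)=\sum_j\Big(\max_{\pi_j}J_j(x,\pi_j,y_{-j})-J_j(w)\Big)$$
vanishes exactly at Nash equilibria. Let $f(w)$ be bounded below with an $L_f$-Lipschitz gradient, and put $F_\lambda=f+\lambda\,\mathrm{Gap}$.

Form one MDP, parameterized by $w$, as the disjoint union of the $N$ best-response MDPs. It starts in a uniformly random component. This MDP is reducible, which our lemmas allow. Run Algorithm 1 on it with leader variable $w$, penalty weight $\lambda'=N\lambda$ and $\phi=f-\lambda\sum_jJ_j$, and omit the candidate step. The constants of the algorithm and $\Lambda$ now refer to the union.

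**Theorem 2 (General-sum followers).** *Let $b'=2b+2\sqrt N$ and $L\ge2L_f+175\lambda N^3n^2b'^2$. For every $\gamma\in(0,1)$ and $\tau\in[0,1/\log A]$, the method stops after*
$$O\Big(N^4m^2n^2\Big[\frac{L\,(F_\lambda(w_1)-\inf f)}{\varepsilon^2}+\Lambda\Big]\Big)$$
*steps. Its output satisfies (S1) in the joint variable $w$. Every iterate satisfies*
$$\mathrm{Gap}(w_k)\le\mathrm{Gap}(w_1)+\frac{f(w_1)-\inf f+\xi\Lambda}{\lambda}.$$

*Proof.* We first check Assumption 3.1 after averaging over the actions of any set of players. The averaging weights are proportional to $\exp T$, where $T=\sum_iy_{i,s,a_i}$. Along a unit direction, $\operatorname{osc}\dot T\le\sqrt{2N}$.

An averaged log-transition is a difference of two log-sum-exps. Its first derivative is at most $b+\sqrt{2N}$ in absolute value, and its second is at most $b^2+(2b+\sqrt{2N})^2/4$. For an averaged reward, the cumulant formulas in Lemma 1 give the bounds $b+\sqrt{2N}$ and $(b+\sqrt{2N})^2$. So Assumption 3.1 holds with $b'$.

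Next we bound $L_\phi$. Along a unit logit direction $u$,
$$\dot{\mathcal H}=-\operatorname{cum}(u,\log\pi),\qquad \ddot{\mathcal H}=-\operatorname{cum}(u,u,\log\pi)-\operatorname{Var}u.$$
These two cumulants are bounded by $(\operatorname{osc}u)\mathcal H$ and $(\operatorname{osc}u)^2\mathcal H$. Hence $|\tau\dot{\mathcal H}|\le\sqrt2$ and $|\tau\ddot{\mathcal H}|\le3$.

After absorbing the entropy into the reward, $J_j/2$ is thus the return of an unregularized one-action MDP with constant $b'$. The proof of Lemma 1 applies to it and gives $L_\phi\le L_f+50\lambda Nn^2b'^2$. The union has $\ell=25N^2n^2b'^2$, so $L\ge2L_\phi+3\lambda'\ell$.

Since $F_\lambda=\phi+\lambda'J^*$, the initialization, tracking and stationarity arguments of Theorem 1 apply unchanged. For descent, use
$$\mathcal L(w)=\phi(w)+\lambda'\nu\,[g^*(w)-B(w,0)],$$
where $0$ denotes the uniform policy. By Lemma 5(a), each move lowers it by at least $\alpha/2$.

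Mixing an optimal occupancy with weight $\nu$ of the uniform policy's occupancy gives
$$\mathcal L(w)\ge F_\lambda(w)-\lambda'\nu\big(2+Nm\log(1/\nu)\big).$$
Since $B\le0$, we also have $\mathcal L(w_1)\le F_\lambda(w_1)+\lambda'\nu Nm\log(1/\mu_0)$. Using $\lambda'\nu Nm=\xi/160$, we obtain
$$F_\lambda(w_k)\le F_\lambda(w_1)+\xi\Lambda-(k-1)\alpha/2.$$
Both claims follow from $F_\lambda\ge\inf f+\lambda\,\mathrm{Gap}$. □

**Remark 3.2 (The initial gap).** If the followers start at an $O(1/\lambda)$-equilibrium, they stay at one throughout, up to the term $\xi\Lambda/\lambda$. Some condition on the start is needed. An algorithm that achieved gap $O(1/\lambda)$ from every start, in time polynomial in $\lambda$ and the input size, would be a fully polynomial approximation scheme for bimatrix Nash equilibria. That would imply $\mathrm{PPAD}\subseteq\mathrm P$ [19].

### 3.7 Intuition and geometry

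The quantity $\|Ch\|_*$ has two roles. In Lemma 4, it bounds how far a leader move displaces the tracker. In (6), it bounds from below what the follower gains by re-optimizing after that move. A direction that the tracker cannot follow is therefore one in which the penalty rises above its linear model.

Near a tie between policies, the leader's ellipsoid is thin across the tie and long along it. Every accepted move then gains order $\varepsilon^2/L$, up to factors in $m$ and $n$, however sharp the kink is.

## 4 Discussion: practice, benefits, and limitations

**Where the result helps most.** The bound covers absorbing goals, rare transitions, a single start state and discount factors exponentially close to one. Nested proximal schemes built on polynomial-time MDP solvers can also avoid polynomial horizon factors. Theorem 1 shows that the follower's problem never has to be re-solved after initialization.

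**Choosing $\tau$ and $\lambda$.** The temperature can be chosen to model the follower, and can be zero. The weight $\lambda$ sets the tolerated gap, about $2\Delta/\lambda$, measured in normalized return.

**Limitations and extensions.**

1. The method is tabular and uses exact gradients and a Jacobian. We prove no sample bound.
2. The factor $m^2n^2$, and a further $n^2$ inside $L$ when transitions move, are probably not optimal. At short horizons, earlier bounds can be smaller.
3. As in [1, 2], stationarity refers to the penalized problem. We treat the value penalty and claim neither exact penalization nor global optimality.
4. In Theorem 2, stationarity in the followers' policies is measured in logits, which is weaker than (S2).

## 5 Conclusion

One tracker step per iteration suffices for bilevel RL at every horizon, with or without entropy regularization. When the leader's metric matches the tracker's sensitivity, the order $\lambda\varepsilon^{-2}$ holds with constants that depend on the size of the MDP and not on its discount, temperature or mixing. The same argument covers leader-controlled dynamics and general-sum followers.
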